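# The Thinnest Tensor Sandwich: A Sharp Threshold for Adaptive Completion of Low CP-Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tensor Sandwich theorem of Haselby, Karnik and Iwen concerns $n\times n\times n$ tensors of CP-rank $r$ whose first two factor matrices have full column rank, whose first factor has coherence at most $\mu_0$, and whose third factor has Kruskal rank at least 2 on every $s$ rows. We determine how many adaptively chosen entries are needed to complete such a tensor, including the leading constant. For fixed $\mu_0$, $r\to\infty$, $r\ln r=o(n)$ and $2\le s=o(n)$, the threshold is $(\kappa+o(1))\,nr\ln r$, where $\kappa=(\mu_0-1)/\ln 2$ for $\mu_0\le2$ and $\kappa=1/\ln\frac{\mu_0}{\mu_0-1}$ for $\mu_0\ge2$. Above the threshold a polynomial-time algorithm succeeds with probability tending to one. Below it, the worst-case success probability of every adaptive algorithm tends to zero. The same threshold holds for matrices with an incoherent column space. For arbitrary $s\ge2$ and failure probability $\delta\le1/2$, the optimal count has order $\frac{n}{n-s+1}\mu_0nr\ln(r/\delta)$, provided that $\mu_0\ge2$, $r$ is large and $\mu_0r\ln(r/\delta)\le n$.

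## I. Introduction

Let
$$\mathcal T=\sum_{l=1}^r\mathbf a_l\circ\mathbf b_l\circ\mathbf c_l\in\mathbb R^{n\times n\times n},\qquad 2\le r\le n,$$
have factor matrices $A,B,C\in\mathbb R^{n\times r}$. An *adaptive algorithm* reads entries of $\mathcal T$ one at a time. It may choose each location using its own randomness and all the values seen so far. It *completes* $\mathcal T$ if its output is exactly $\mathcal T$. We ask how many entries it must read.

Some notation is needed to describe the tensors under study. The *coherence* of an $r$-dimensional subspace $U\subseteq\mathbb R^n$ is $\frac nr\max_i\|P_Ue_i\|^2$, where $P_U$ is the orthogonal projection onto $U$. A matrix has *Kruskal rank at least 2* if no two of its columns are linearly dependent. We write $\odot$ for the columnwise Kronecker product and $A_I$ for the rows of $A$ indexed by $I$. For $2\le s\le n$ and $1\le\mu_0\le n/r$, the class $\mathbb T(n,r,\mu_0,s)$ of [1] consists of the tensors such that

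- **(a)** $A$ and $B$ have rank $r$;
- **(b)** the column space $U$ of $A$ has coherence at most $\mu_0$;
- **(c)** any $s$ rows of $C$ form a matrix of Kruskal rank at least 2.

Haselby, Karnik and Iwen [1] complete every such tensor with probability $1-s\delta$ from $O(s\mu_0nr\log^2(r^2/\delta))$ entries. To say how far this can be improved, put
$$\kappa(\mu_0)=\begin{cases}\dfrac{\mu_0-1}{\ln2},&1\le\mu_0\le2,\\[2ex]\dfrac1{\ln\big(\mu_0/(\mu_0-1)\big)},&\mu_0\ge2.\end{cases}$$

Algorithms know $n,r,\mu_0,s$, and a bound on the entries read must hold in every run. Running times refer to exact real arithmetic, with eigendecompositions, exponentials and standard random draws allowed.

**Theorem 1.** *Fix $\mu_0\ge1$ and $\varepsilon>0$. Let $r\to\infty$ with $r\ln r=o(n)$ and $2\le s=o(n)$.*

*(i) A polynomial-time algorithm reads at most $(\kappa(\mu_0)+\varepsilon)nr\ln r$ entries and completes each $\mathcal T\in\mathbb T(n,r,\mu_0,s)$ with probability $1-o(1)$, uniformly in $\mathcal T$.*

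*(ii) Suppose $\mu_0>1$. For every adaptive algorithm that reads at most $(\kappa(\mu_0)-\varepsilon)nr\ln r$ entries, there is a $\mathcal T\in\mathbb T(n,r,\mu_0,s)$ that it completes with probability $o(1)$.*

The constant does not depend on $s$. It vanishes at $\mu_0=1$, has a corner at $\mu_0=2$, and equals $\mu_0-\frac12+O(1/\mu_0)$ for large $\mu_0$. It is always smaller than the coupon-collector constant $\mu_0$.

Our second result covers every $s$, up to absolute constants. Write $\beta=(n-s+1)/n$.

**Theorem 2.** *Let $0<\delta\le1/2$. There are absolute constants $C_1$ and $r_0$ such that the following hold.*

*(i) A polynomial-time algorithm completes each $\mathcal T\in\mathbb T(n,r,\mu_0,s)$ with probability at least $1-\delta$, reading at most*
$$\frac{\mu_0nr}{\beta}\ln\frac{3r}\delta+4nr+C_1\frac{\mu_0r^2}\beta\ln^2\frac r\delta$$
*entries.*

*(ii) If $\mu_0\ge2$, $r\ge r_0$ and $\mu_0r\ln(r/\delta)\le n$, then every adaptive algorithm with this success guarantee needs more than $\frac{\mu_0nr}{1280\beta}\ln\frac r\delta$ entries.*

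The two bounds have the same order in the range of (ii). There the factor $s$ of [1] is replaced by $n/(n-s+1)$, which is at most 2 whenever $s\le n/2$.

The constant $\kappa$ comes from the following example. Cut the rows into about $r$ known blocks of size $n/r$. A hidden component occupies an unknown column and an unknown $1/\mu_0$ fraction of one block. Probing each block $t$ times in each column misses it with probability about $(1-1/\mu_0)^t$. With almost $r$ hidden components, this probability must be brought down to about $1/r$. Coherence also requires the *remainder* of the block to have at least $n/(\mu_0r)$ rows. When $\mu_0<2$, only about $(\mu_0-1)r$ blocks can be large enough for this, which explains the corner.

The harder part is to match this example for an arbitrary column space, which need not have blocks at all. Our algorithm has three stages. It first learns most of $U$ cheaply. It then samples rows, measures how unevenly the sample covers the known subspace, and corrects this with a much smaller second sample. Finally, it uses fibers through these rows to find $r$ independent rows of $B$, after which Jennrich's algorithm applies.

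The condition $r\ln r=o(n)$ says that the threshold is small compared with one slice. The condition $s=o(n)$ cannot be dropped when $\mu_0>1$ (Remark 1).

### A. Related Work

The best earlier bound that we know for $\mathbb T(n,r,\mu_0,s)$ is the $O(s\mu_0nr\log(r/\delta))$ bound of Tensor Deli [2], with failure probability $s\delta$. Both [1] and [2] complete $s$ slices with an adaptive matrix algorithm. Such algorithms were developed by Krishnamurthy and Singh [3], [4] and improved to $O(\mu_0nr\log(r/\delta))$ entries by Balcan and Zhang [5]. The explicit bound of Ramazanli and Póczos [6] has leading term $2\mu_0nr\log(r/\delta)$.

The lower bound in [5] has the same order, but it assumes that each column is either subsampled uniformly or read in full. Candès and Tao [7] treat uniform sampling, and Hariri [8] finds the optimal order among nonadaptive designs for matrices that are incoherent on both sides. For unrestricted adaptive algorithms, [3] and [4] give the parameter-counting bound $\Omega(nr)$. None of these works determines the leading constant.

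Several of our ingredients are borrowed. The column scan is a variant of those in [3]–[6], and the final recovery from fibers follows [1]. Block examples go back to [7], and two-phase sampling with leverage scores appears in [9]. Volume sampling [10] is known to generalize stratified sampling [11]. The repair step is an alteration argument [12], driven by a matrix-valued version of the kernel discrepancy of [13]. Its analysis in Lemmas 3–5 is our main technical contribution.

## II. Proof of the Upper Bounds

We use one published result about tensors, the guarantee for Jennrich's algorithm [14]. If a sum of $r$ rank-one tensors has two factor matrices of rank $r$ and a third of Kruskal rank at least 2, then its rank-one terms are unique and can be computed in polynomial time.

### A. Completing $\mathcal T$ from a set of test fibers

Let $M$ be the $n^2\times n$ matrix with $M_{(i,k),j}=\mathcal T_{ijk}$, so that $M=(A\odot C)B^T$. Its rows are the fibers $\mathcal T_{i,:,k}$. Viewing columns as $n\times n$ matrices, its column space is
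$$\mathcal X=\{ADC^T:D\text{ diagonal}\},$$
which has dimension $r$. Assumption (c) says that every nontrivial combination of two columns of $C$ has at least $\beta n$ nonzero entries.

**Lemma 1.** *(i) A subspace $W\subseteq U$ has at least $n\dim W/(\mu_0r)$ coordinates in its support.*

*(ii) If $I$ consists of $m$ independent uniform indices, then $\mathbb E[r-\operatorname{rank}A_I]\le re^{-m/(\mu_0r)}$.*

*(iii) Every nonzero $X\in\mathcal X$ has at least $\beta n$ nonzero columns, and these lie in $U$.*

*Proof.* We have $\dim W=\sum_i\|P_We_i\|^2$, and each term is at most $\mu_0r/n$. This gives (i). For (ii), let $W$ consist of the vectors in $U$ that vanish at the indices drawn so far. By (i), the next index lowers $\dim W$ with probability at least $\dim W/(\mu_0r)$. For (iii), take $l$ with $D_{ll}\ne0$. Since $A$ has rank $r$, column $k$ of $ADC^T$ is nonzero whenever $C_{kl}\ne0$. ∎

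**Algorithm 1: Scan and Complete.** The inputs are $\delta$ and a test set $F\subseteq[n]^2$.

1. Draw a set $I_0$ of $\lceil\mu_0r\ln(3r/\delta)\rceil$ indices and a set $K_0$ of $2\lceil\beta^{-1}\ln(3r^2/\delta)\rceil$ indices, all independently and uniformly. Call $I_0\times K_0$ the *pool*, and order it lexicographically.
2. Read the rows of $M$ indexed by $F$. Set $J=\Pi=\emptyset$.
3. For $j=1,\dots,n$, evaluate on $F$ the residual
$$X_j=M_{:,j}-M_{:,J}M_{\Pi,J}^{-1}M_{\Pi,j}.$$
If it is nonzero somewhere on $F$, read column $j$ on the pool and find the first pool position where $X_j\ne0$. Add that position to $\Pi$, read its row of $M$, and add $j$ to $J$.
4. If $|J|=r$, apply Jennrich's algorithm to $\mathcal T_{I_0,J,K_0}$ to obtain $A_{I_0}$, $B_J$ and $C_{K_0}$.
5. Solve for $B$ using the rows $\Pi$ of $M$. Read the mode-1 fibers at $r$ independent rows of $B\odot C_{K_0}$ and solve for $A$. Read the mode-3 fibers at $r$ independent rows of $A\odot B$ and solve for $C$.

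The algorithm stops with failure if a step cannot be carried out.

**Lemma 2.** *Algorithm 1 reads at most $n|F|+r|I_0||K_0|+3nr$ entries. Suppose that $F$ is independent of the pool and that $\Pr(X|_F=0)\le\pi$ for each nonzero $X\in\mathcal X$. Then it fails with probability at most $2\delta/3+r\pi$.*

*Proof.* Each new pivot is a nonzero Schur complement. Hence $M_{\Pi,J}$ stays invertible and $|J|\le r$, which gives the count.

Call the pool *good* if $A_{I_0}$ has rank $r$ and $C_{K_0}$ has Kruskal rank at least 2. By Lemma 1(ii), the first condition fails with probability at most $\delta/3$. For the second, fix two columns $\mathbf c,\mathbf c'$ of $C$. Except with probability at most $\delta/(3r^2)$, the first half of the draws for $K_0$ contains an index $k$ with $c_k\ne0$. With the same bound on the exception, the second half then meets the support of $c_k\mathbf c'-c'_k\mathbf c$. A union bound over pairs shows that the pool is good with probability at least $1-2\delta/3$.

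Fix a good pool. Then $A_{I_0}\odot C_{K_0}$ has rank $r$, so no nonzero element of $\mathcal X$ vanishes on the pool. Consider the ideal run of Step 3 in which $F=[n]^2$. It accepts exactly $r$ columns. Their residuals are nonzero elements of $\mathcal X$ that depend only on $\mathcal T$ and the pool. If the actual $F$ meets the supports of these $r$ residuals, then the actual run coincides with the ideal one, by induction on $j$. This happens with probability at least $1-r\pi$.

In that case $B_J$ and $(A\odot C)_\Pi$ are invertible, and Jennrich's algorithm applies. We absorb its permutation and scalings into $A,B,C$. Since $\Pi$ lies in the pool, $(A\odot C)_\Pi$ is now known and determines $B$. The two Khatri–Rao products in Step 5 have rank $r$, so the remaining systems determine $A$ and $C$. ∎

*Proof of Theorem 2(i).* By Lemma 1, a nonzero $X\in\mathcal X$ has at least $\beta n^2/(\mu_0r)$ nonzero entries. Let $F$ consist of $\lceil\mu_0r\beta^{-1}\ln(3r/\delta)\rceil$ independent uniform positions, and apply Lemma 2 with $\pi=\delta/(3r)$. ∎

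Theorem 1(i) requires a smaller test set, which we now construct.

### B. Sampling rows and repairing the sample

Fix $\mu_0\ge1$ and $0<\eta\le1/10$. Suppose that a nonzero subspace $V\subseteq U$ is known. Let the columns of $Q$ be an orthonormal basis of $V$, and let $q_i$ be the rows of $Q$. Define
$$z_i=(\mu_0+\eta)\frac rn-\|q_i\|^2,\qquad u_i=\frac{q_i}{\sqrt{z_i}}.$$
Then $z_i\ge\eta r/n$ and $\|u_i\|\le R:=\sqrt{\mu_0/\eta}$. The weight $z_i$ bounds the leverage that the unknown part of $U$ can have in row $i$.

**Algorithm 2: Sample and Repair.** The inputs are $V$ and an intensity $t>0$.

1. Draw independent $N_i\sim\operatorname{Poisson}(tz_i)$, and set $\xi_i=N_i-tz_i$.
2. Form the matrix $H=\sum_{i,j}\xi_i\xi_j\,e^{\langle u_i,u_j\rangle}\,u_iu_j^T$.
3. Given $H$, draw independent $N_i'\sim\operatorname{Poisson}(q_i^THq_i/\sqrt t)$.
4. Return $I=\{i:N_i+N_i'>0\}$.

For a unit vector $w$, write $\zeta_i=\langle u_i,w\rangle$. Then $|\zeta_i|\le R$ and $\sum_iz_i\zeta_i^2=1$. Expanding the exponential and projecting onto $w^{\otimes m}$ gives
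$$w^THw=\sum_{m\ge0}\frac1{m!}\Big\|\sum_i\xi_i\zeta_iu_i^{\otimes m}\Big\|^2\ge\sum_{m\ge0}\frac1{m!}\Big(\sum_i\xi_i\zeta_i^{m+1}\Big)^2.\tag{2.1}$$
In particular, $H$ is positive semidefinite and Step 3 is well defined. The repair is cheap because the $\xi_i$ are independent and centered:
$$\mathbb E\sum_iN_i'=\frac{\mathbb E\operatorname{tr}H}{\sqrt t}=\sqrt t\sum_i\|q_i\|^2e^{\|u_i\|^2}\le e^{R^2}r\sqrt t.\tag{2.2}$$

Now fix a nonzero $x\in U$ with support $S$, and set
$$a=\|P_Vx\|^2/\|x\|^2.$$
If $a>0$, take $w=Q^Tx/\|Q^Tx\|$. With $\chi(\varphi)=e^\varphi-1-\varphi$, define for a function $\psi$
$$\mathcal E(\psi)=\sum_{i\in S}z_i\big(1+\psi(\zeta_i)\big)-\sum_{i\notin S}z_i\,\chi\big(\psi(\zeta_i)\big).$$
Step 1 alone misses $S$ with probability $e^{-t\mathcal E(0)}$. The next lemma shows that, after the repair, we may replace $0$ by a polynomial chosen with knowledge of $x$.

**Lemma 3.** *Suppose $a>0$. Let $p(\zeta)=\sum_{m\ge0}p_m\zeta^{m+1}$ be a polynomial and put $\|p\|^2=\sum_m m!\,p_m^2$. Then*
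$$\Pr(x_I=0)\le\exp\Big(-t\,\mathcal E(p)+\frac{\|p\|^2\sqrt t}{4a}\Big).$$

*Proof.* The case $p=0$ is immediate, so assume $p\ne0$. Let $\Delta=\sum_i\xi_ip(\zeta_i)$. By (2.1) and Cauchy–Schwarz, $\Delta^2\le\|p\|^2w^THw$.

The trace of a positive semidefinite matrix is at least its largest eigenvalue. Applying this to the principal submatrix of $QHQ^T$ on $S$ gives
$$\sum_{i\in S}q_i^THq_i\ge\frac{x^TQHQ^Tx}{\|x\|^2}=a\,w^THw.$$
Conditional on Step 1, the repair therefore misses $S$ with probability at most
$$\exp\Big(-\frac{a\Delta^2}{\|p\|^2\sqrt t}\Big)\le\exp\Big(\Delta+\frac{\|p\|^2\sqrt t}{4a}\Big).$$
Finally, the Poisson moment generating function gives
$$\mathbb E\big[e^\Delta\,\mathbf 1\{N_i=0\text{ for all }i\in S\}\big]=e^{-t\mathcal E(p)}.\qquad∎$$

### C. Evaluating the exponent

For $0\le a<1$ let
$$\rho=\frac a{1-a},\qquad G(a)=\max\Big\{\ln2,\ \frac{\ln(1+\rho)}\rho\Big\},$$
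with $G(0)=1$. Note that $G\le1$. The maximum is attained by the first term when $a\ge1/2$ and by the second when $a\le1/2$.

**Lemma 4.** *There is a $t_0=t_0(\mu_0,\eta)$ such that, for all $t\ge t_0$ and all nonzero $x\in U$ with $a\le1-e^{-1/\eta}$, Algorithm 2 satisfies*
$$\Pr(x_I=0)\le e^{-t(G(a)-2\eta)}.$$

*Proof.* Write $x=v+y$ with $v=P_Vx$, and scale $x$ so that $\|y\|=1$. Then $\|v\|^2=\rho$ and $\|x\|^2=1/(1-a)$. Since $y\in U$ is orthogonal to $V$, we have $\|q_i\|^2+y_i^2\le\mu_0r/n$, and hence $y_i^2\le z_i$.

Put
$$\tau_i=\frac{|v_i|}{\sqrt{z_i}},\qquad\gamma=\sum_{i\notin S}v_i^2.$$
Outside $S$ we have $v_i=-y_i$. It follows that $\tau_i\le1$ for $i\notin S$, and that
$$\sum_{i\in S}z_i\ge\sum_{i\in S}y_i^2=1-\gamma,\qquad\sum_{i\in S}z_i\tau_i\ge\sum_{i\in S}v_iy_i=\gamma.\tag{2.3}$$
The last equality uses $\langle v,y\rangle=0$. Also $1=\langle x,y\rangle\le\|x\|\sqrt{1-\gamma}$, so
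$$\gamma\le a.\tag{2.4}$$

If $a\le\eta$, Step 1 alone misses $S$ with probability at most $e^{-t(1-\eta)}$, and we are done. Assume $a>\eta$, and note that $\tau_i=\sqrt\rho\,|\zeta_i|$. We will find a 1-Lipschitz function $\phi\ge0$, vanishing on $[0,\eta]$, for which $\psi(\zeta)=\phi(\sqrt\rho\,|\zeta|)$ satisfies
$$\mathcal E(\psi)\ge G(a)-\eta.\tag{2.5}$$

*Case $a\ge1/2$.* Take $\phi(\tau)=(\tau-1+\ln2)_+$. For $\tau\le1$ we have $\phi(\tau)\le\tau\ln2$, and so
$$\chi(\phi(\tau))\le\tau^2\chi(\ln2)=(1-\ln2)\tau^2.$$
For all $\tau$ we have $1+\phi(\tau)\ge\ln2+\tau$. By (2.3),
$$\mathcal E(\psi)\ge(1-\gamma)\ln2+\gamma-(1-\ln2)\gamma=\ln2.$$

*Case $a<1/2$.* For $\sigma\in[0,1]$ let $\omega=(1-a)/(1-\sigma a)\le1$, and set
$$c_1=\int_0^12\sigma\omega\,d\sigma,\qquad c_2=\int_0^1\sigma(1-\sigma)\omega^2\,d\sigma,\qquad c_3=\int_0^1\sigma\omega^2\,d\sigma.$$
Thus $c_1\le1$ and $c_2\le c_3$. Take $\phi(\tau)=(c_1\tau-c_2\tau^2-\eta)_+$.

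We claim that $\chi(\phi(\tau))\le c_3\tau^2$ for all $\tau\ge0$. For $0\le\alpha<1$ we have
$$-\ln(1-\alpha)-\alpha=\int_0^1\frac{\sigma\alpha^2}{1-\sigma\alpha}\,d\sigma,\qquad\frac{\alpha^2}{1-\sigma\alpha}\ge2\alpha\omega\tau-(1-\sigma\alpha)\omega^2\tau^2.\tag{2.6}$$
Write $\varphi=c_1\tau-c_2\tau^2$. Since $1-\sigma\alpha=\alpha(1-\sigma)+(1-\alpha)$, (2.6) yields
$$-\ln(1-\alpha)-\alpha\ge\alpha\varphi-(1-\alpha)c_3\tau^2.$$
If $\varphi>0$, choose $\alpha=1-e^{-\varphi}$. The left side becomes $\alpha\varphi-(1-\alpha)\chi(\varphi)$, so $\chi(\varphi)\le c_3\tau^2$. The claim follows because $\chi$ is increasing on $[0,\infty)$ and $\phi(\tau)\le\varphi_+$.

The claim, (2.3) and the identity $\sum_{i\in S}z_i\tau_i^2=\rho-\gamma$ give
$$\mathcal E(\psi)\ge1-\eta-\gamma+c_1\gamma-c_2(\rho-\gamma)-c_3\gamma.$$
The coefficient of $\gamma$ is nonpositive, so by (2.4) we may replace $\gamma$ with $a$. Moreover,
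$$c_2(\rho-a)+c_3a=\frac a{1-a}\int_0^1\sigma\omega^2(1-\sigma a)\,d\sigma=\frac{ac_1}2.$$
The first formula in (2.6) gives $c_1/2=(1-a)(-\ln(1-a)-a)/a^2$. Therefore
$$\mathcal E(\psi)\ge1-a+\frac{ac_1}2-\eta=\frac{\ln(1+\rho)}\rho-\eta,$$
which proves (2.5).

*Passing to polynomials.* We have $\rho\le e^{1/\eta}$, and each $\phi$ is 1-Lipschitz and vanishes on $[0,\eta]$. Hence the functions $\psi(\zeta)/\zeta^2$ form a bounded equicontinuous family on $[-R,R]$ that depends only on $\mu_0$ and $\eta$. By the Arzelà–Ascoli and Weierstrass theorems, for each $\epsilon\in(0,1)$ there is a finite list of polynomials such that every $\psi$ has a listed $p$ with
$$|p(\zeta)-\psi(\zeta)|\le\epsilon\zeta^2\quad\text{on }[-R,R].$$
In particular $p(0)=0$. Since $\chi$ is Lipschitz on bounded intervals and $\sum_iz_i\zeta_i^2=1$, we get $|\mathcal E(p)-\mathcal E(\psi)|=O_{\mu_0,\eta}(\epsilon)$. Choose $\epsilon$ so that this is at most $\eta/2$. Then choose $t_0$ so that $\|p\|^2/(4\eta\sqrt{t_0})\le\eta/2$ for every listed $p$. Lemma 3 finishes the proof. ∎

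### D. Mixing with volume samples

A *volume sample* of $V$ is a set $I$ of $\dim V$ indices drawn with probability $\det(Q_I)^2$. It can be drawn in polynomial time [10]. By the Cauchy–Binet formula,
$$\Pr(I\cap S=\emptyset)=\det(\mathrm{Id}-Q_S^TQ_S)\le1-a.\tag{2.7}$$
The inequality holds because the eigenvalues of $Q_S^TQ_S$ lie in $[0,1]$ and $\|Q_S^Tx_S\|^2=a\|x\|^2$. Volume samples thus work well when $a$ is large, while Algorithm 2 works best when $a$ is small.

**Lemma 5.** *Suppose $\dim V\ge(1-\eta)r$ and $t\ge t_1(\mu_0,\eta)$. Knowing only $V$, one can draw in polynomial time a set $I\subseteq[n]$ such that*
$$\Pr(x_I=0)\le e^{-(1-3\eta)t}\quad\text{for every nonzero }x\in U,$$
*and*
$$\mathbb E\big(|I|-(\kappa(\mu_0)+4\eta)tr\big)_+=O_{\mu_0,\eta}(r\sqrt t).$$

*Proof.* We first find $\alpha_1\ge0$ and $0<\alpha_2\le1/\ln2$ with
$$\alpha_1+\alpha_2(\mu_0-1)=\kappa(\mu_0),\qquad\alpha_1\ln(1+\rho)+\alpha_2G(a)\ge1\quad(0\le a<1).\tag{2.8}$$
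For $\mu_0\le2$, take $\alpha_1=0$ and $\alpha_2=1/\ln2$.

For $\mu_0>2$, consider
$$f(u)=\frac1{\ln(1+1/u)}=\int_0^1(1+u)^\sigma u^{1-\sigma}\,d\sigma.$$
This function is strictly increasing and concave, with $f(0)=0$. Let $\alpha_1+\alpha_2u$ be its tangent at $u=\mu_0-1$. Concavity gives $\alpha_1\ge0$ and $\alpha_2\le f(1)=1/\ln2$. The equality in (2.8) is $f(\mu_0-1)=\kappa(\mu_0)$. The inequality follows from $\alpha_1+\alpha_2/\rho\ge f(1/\rho)$, and from continuity at $a=0$.

Let $I$ be the union of $\lceil(\alpha_1+\eta)t\rceil$ independent volume samples and an independent output of Algorithm 2 at intensity $\alpha_2t$. If $a>1-e^{-1/\eta}$, then (2.7) gives $\Pr(x_I=0)\le(1-a)^{\eta t}\le e^{-t}$. Otherwise (2.7), Lemma 4 and (2.8) give
$$\Pr(x_I=0)\le\exp\big(-t[\alpha_1\ln(1+\rho)+\alpha_2(G(a)-2\eta)]\big)\le e^{-(1-3\eta)t}.$$

The volume samples contribute at most $(\alpha_1+\eta)tr+r$ indices. The total $\sum_iN_i$ is Poisson with mean
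$$\alpha_2t\big((\mu_0+\eta)r-\dim V\big)\le\alpha_2(\mu_0-1+2\eta)tr$$
and standard deviation $O(\sqrt{tr})$. Adding these contributions, using (2.8), and bounding the repair by (2.2) proves the size estimate. ∎

### E. Assembling the sandwich

Set
$$t=\min\{\ln(n/s),\sqrt{\ln r}\},\qquad m=\lceil(1+5\eta)(\ln r)/t\rceil.$$
Under the hypotheses of Theorem 1, $t\to\infty$ and $mt=(1+5\eta+o(1))\ln r$.

**Algorithm 3: Thin Sandwich.**

1. Draw a uniform slice index $k$ and a set $I_1$ of $\lceil r\sqrt{\ln r}\rceil$ independent uniform row indices. Read $\mathcal T_{I_1,:,k}$ and choose a maximal independent set of its columns. Read those columns of $\mathcal T_{:,:,k}$ in full, and let $V$ be their span. Stop if $\dim V<(1-\eta)r$.
2. Independently draw uniform slice indices $k_1,\dots,k_m$ and sets $I^{(1)},\dots,I^{(m)}$ as in Lemma 5. Put $F=\bigcup_lI^{(l)}\times\{k_l\}$. Stop if $|F|>(\kappa(\mu_0)+5\eta)mtr$.
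3. Run Algorithm 1 with this $F$ and $\delta=1/r$.

*Proof of Theorem 1(i).* Step 1 reads $o(nr\ln r)$ entries and produces $V\subseteq U$. The dimension of $V$ is the rank of $A_{I_1}\operatorname{diag}(C_{k,:})B^T$. This is at least $\operatorname{rank}A_{I_1}$ minus the number of zeros in row $k$ of $C$. Each column of $C$ has fewer than $s$ zeros, so Lemma 1(ii) gives
$$\mathbb E[r-\dim V]\le re^{-\sqrt{\ln r}/\mu_0}+rs/n=o(r).$$
By Markov's inequality, Step 1 stops with probability $o(1)$. Condition on its outcome. By Lemma 5 and Markov's inequality, Step 2 stops with probability $O(t^{-1/2})=o(1)$.

Consider $F$ as drawn, before the size check. For a fixed nonzero $X\in\mathcal X$, Lemmas 1(iii) and 5 give
$$\Pr(X|_F=0)\le\big(s/n+e^{-(1-3\eta)t}\big)^m\le\big(2e^{-(1-3\eta)t}\big)^m=r^{-(1+5\eta)(1-3\eta)+o(1)}.$$
This is $o(1/r)$ because $\eta\le1/10$. By Lemma 2, the total failure probability is $o(1)$.

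The pool costs $O(r^2\ln^2r)=o(nr\ln r)$ entries. In all, the algorithm reads at most
$$\big((\kappa(\mu_0)+5\eta)(1+5\eta)+o(1)\big)\,nr\ln r$$
entries. Choosing $\eta$ small in terms of $\varepsilon$ and $\mu_0$ completes the proof. ∎

## III. Proof of the Lower Bounds

### A. Hiding components inside known blocks

Let $d,b,g,h$ be positive integers satisfying
$$d\ge\frac n{\mu_0r},\qquad b\ge2d,\qquad gb+(r-g)d\le n,\qquad h\le r-g,\qquad h<\min\{g,n-r\}.\tag{3.1}$$
Fix disjoint sets $R_1,\dots,R_r\subseteq[n]$, the first $g$ of size $b$ and the rest of size $d$. An *item* is a tuple $(l,j,S,K)$ with
$$l\in[g],\qquad r<j\le n,\qquad S\subset R_l,\ |S|=d,\qquad K\subseteq[n],\ |K|=n-s+2.$$
Two items *collide* if they have the same $l$ or the same $j$.

Draw $h$ independent uniform items $(l_p,j_p,S_p,K_p)$ and independent amplitudes $\lambda_p$ uniform on $[1,2]$. Call item $p$ *active* if it collides with no item of smaller index. Let $N\in[h]$ be the number of active items. Write $\mathbf m_{e,K}$ for the vector whose $k$th entry is $k^e$ if $k\in K$ and zero otherwise. Define
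$$\mathcal T=\sum_{l=1}^{r-N}\mathbf 1_{R_l}\circ e_l\circ\mathbf m_{l,[n]}+\sum_{p\text{ active}}\lambda_p\,\mathbf 1_{S_p}\circ e_{j_p}\circ\mathbf m_{r+p,K_p}.\tag{3.2}$$

Every outcome lies in $\mathbb T(n,r,\mu_0,s)$:

- The columns of $B$ are distinct standard basis vectors.
- Since $r-N\ge g$, all the large blocks appear in the first sum. Each active item splits a different large block into $S_p$ and $R_{l_p}\setminus S_p$. Thus $U$ is spanned by the indicators of $r$ disjoint sets, each of size at least $d$. It follows that $A$ has rank $r$ and $\|P_Ue_i\|^2\le1/d\le\mu_0r/n$.
- Two columns of $C$ have distinct exponents, so their ratio is injective on their common support. A nontrivial combination therefore has at least $n-s+1$ nonzero entries.

### B. Bounding the success probability

**Lemma 6.** *Let $\epsilon>0$ and $\Gamma=(g-h)(n-r-h)$. Suppose that*
$$(1+\epsilon)\frac{m(n-s+2)}{n\Gamma}\le D<b-d,$$
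*and put*
$$\theta=\frac\epsilon{1+\epsilon}\cdot\frac\Gamma{g(n-r)}\Big(1-\frac d{b-D}\Big)^D.$$
*An adaptive algorithm that reads at most $m$ entries completes the random tensor (3.2) with probability at most $h(1-\theta)^h$.*

*Proof.* By conditioning on its randomness, we may assume that the algorithm is deterministic. Fix $N_0\in[h]$, and run it on the array obtained by replacing $N$ with $N_0$ in the first sum of (3.2). This is the true run when $N=N_0$. It therefore suffices to show that the algorithm recovers each of these $h$ modified arrays with probability at most $(1-\theta)^h$.

We maintain a growing set $\mathcal H$ of possible items, initially empty. A query $(i,j,k)$ adds all items with column $j$, $i\in S$ and $k\in K$. Whenever one of the $h$ drawn items falls in $\mathcal H$, we disclose it together with its index and amplitude. We then add to $\mathcal H$ every item that collides with it, and repeat until nothing changes.

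The disclosures determine the answer to each query. Indeed, every drawn item that could contribute is disclosed, as is every drawn item that collides with it. Each enlargement of $\mathcal H$ is thus determined by earlier disclosures. Conditional on these, the undisclosed items are independent and uniform outside $\mathcal H$, and their amplitudes are still independent and uniform.

Let $\vartheta$ be the fraction of all items outside $\mathcal H$. We claim that $\vartheta\ge\theta$ at all times. The collision steps remove at most $h$ values of $l$ and $h$ values of $j$, leaving at least $\Gamma$ pairs $(l,j)$. Choose one of the remaining pairs uniformly, and choose $K$ uniformly. The expected number of queries made in $R_l\times\{j\}\times K$ is at most $m(n-s+2)/(n\Gamma)$. By Markov's inequality, this number is at most $D$ with probability at least $\epsilon/(1+\epsilon)$. A uniform $S$ avoids any given $e\le D$ rows of $R_l$ with probability
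$$\prod_{u=0}^{e-1}\Big(1-\frac d{b-u}\Big)\ge\Big(1-\frac d{b-D}\Big)^D.$$
This proves the claim.

Let $Y$ be the number of undisclosed items, and put $Z=(1-\theta/\vartheta)^Y$, with $0^0=1$. When an enlargement changes $\vartheta$ to $\vartheta'$, each undisclosed item stays undisclosed independently with probability $\vartheta'/\vartheta$. The conditional expectation of the new $Z$ is therefore
$$\Big(1-\frac{\vartheta'}\vartheta+\frac{\vartheta'}\vartheta\Big(1-\frac\theta{\vartheta'}\Big)\Big)^Y=Z.$$
So $Z$ is a nonnegative martingale with at most $m+h$ steps. It starts at $(1-\theta)^h$ and equals 1 when $Y=0$. Hence all items are disclosed with probability at most $(1-\theta)^h$.

At the end, no undisclosed item collides with a disclosed one. If $Y>0$, the undisclosed item of smallest index is therefore active. Its amplitude is continuously distributed given the output, so the output is wrong almost surely. ∎

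Averaging shows that some fixed tensor in the class is completed with probability at most $h(1-\theta)^h$.

### C. Choosing the parameters

*Proof of Theorem 1(ii).* Put $\nu=\max\{\mu_0,2\}$, so that
$$\kappa(\mu_0)=\frac{\mu_0-1}{\nu-1}\cdot\frac1{\ln(\nu/(\nu-1))}.$$
Fix $0<\epsilon<1/2$ and take
$$d=\Big\lceil\frac n{\mu_0r}\Big\rceil,\qquad b=\lceil\nu d\rceil,\qquad g=\Big\lfloor(1-\epsilon)\frac{\mu_0-1}{\nu-1}r\Big\rfloor,\qquad h=\Big\lfloor\frac r{\ln r}\Big\rfloor.$$
For large $r$,
$$gb+(r-g)d=(1+o(1))\frac n{\mu_0}\big(1+(1-\epsilon)(\mu_0-1)\big)<n,$$
and the other conditions in (3.1) also hold. Furthermore $\Gamma=(1+o(1))gn$.

Suppose that
$$m\le(1-2\epsilon)\,\kappa(\mu_0)\,\frac n{n-s+2}\,nr\ln r.\tag{3.3}$$
Since $(1+\epsilon)(1-2\epsilon)/(1-\epsilon)<1-2\epsilon^2$, the choice
$$D=\frac{(1-2\epsilon^2)\ln r}{\ln(\nu/(\nu-1))}$$
satisfies the lower constraint in Lemma 6 for large $r$. Also $D=o(b)$, because $r\ln r=o(n)$. Thus $\theta=r^{-1+2\epsilon^2+o(1)}$, and the success probability is at most $r\exp(-r^{\epsilon^2})$ for large $r$. For small enough $\epsilon$, (3.3) covers every budget allowed in the theorem. ∎

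*Proof of Theorem 2(ii).* Write $L=\ln(r/\delta)$ and take
$$d=\Big\lceil\frac n{\mu_0r}\Big\rceil,\qquad b=\lceil2\mu_0\rceil d,\qquad g=\lfloor r/8\rfloor.$$
Let $h=\lfloor r/16\rfloor$ if $\delta\ge1/r$, and let $h=1$ otherwise.

For large $r_0$ we have $n/(\mu_0r)\ge L\ge3$, so $d\le\frac43n/(\mu_0r)$. Then $gb+(r-g)d\le rd(1+\mu_0/4)\le n$, and (3.1) holds. We also have $\Gamma\ge g(n-r)/3\ge nr/40$.

Suppose $m\le\mu_0nrL/(1280\beta)$. Since $n-s+2\le2\beta n$, we may apply Lemma 6 with $\epsilon=1$ and $D=\mu_0L/8\le b/16$. Here $d/(b-D)\le8/(15\mu_0)$, so $1-d/(b-D)\ge e^{-1/\mu_0}$. Consequently
$$\theta\ge\tfrac16e^{-L/8}\ge e^{-L/4}$$
for large $r_0$.

If $\delta\ge1/r$, then $\theta\ge r^{-1/2}$, and the success probability is below $1/2$ for large $r_0$. If $\delta<1/r$, then $\theta>\sqrt\delta>\delta$, and the success probability is at most $1-\theta<1-\delta$. ∎

**Remark 1.** The argument following (3.3) did not use $s=o(n)$. Suppose that $\beta$ tends to a constant in $(0,1)$, while the other hypotheses of Theorem 1 hold. Then (3.3) and Theorem 2(i) place the coefficient of $nr\ln r$, at any fixed failure probability $\delta\le1/2$, between $\kappa(\mu_0)/\beta$ and $\mu_0/\beta$.

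**Remark 2.** Theorem 1 also holds for $n\times n$ matrices $AB^T$ of rank $r$ whose column space has coherence at most $\mu_0$.

For the upper bound, run Algorithm 3 with $s=2$ on the tensor whose slices all equal the matrix. Up to the end of the scan, the proof needs only that $C$ has few zeros, and here it has none. Replace Steps 4 and 5 of Algorithm 1 by reading the columns in $J$. Together with the pivot rows, these determine the matrix.

For the lower bound, take $s=2$ and use the slice $k=1$ of (3.2). It is a matrix in the required class, and it contains every active amplitude. The proof of Lemma 6 therefore applies to algorithms that read and recover only this slice.

## IV. Conclusions and Future Work

For fixed coherence, large rank, $r\ln r=o(n)$ and $s=o(n)$, the Tensor Sandwich guarantee can be improved to $(\kappa(\mu_0)+o(1))nr\ln r$ entries. No adaptive algorithm achieves a smaller leading constant, whatever its running time. In the range of Theorem 2(ii), the optimal dependence on the Kruskal parameter is $n/(n-s+1)$.

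Two questions are left open here. The first is the exact constant when $s$ is proportional to $n$, for which Remark 1 gives only an interval. The difficulty is that each sampled slice can then receive only $O(r)$ rows on average, too few for the repair step to act within a slice. The second is the rate of convergence. Our error terms decay very slowly, owing to the factor $e^{R^2}$ and the polynomial approximation, so we make no claim about practical performance. It would be useful to know whether a simpler repair rule attains $\kappa(\mu_0)$ with good bounds at moderate rank.
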